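# An Exact Sales-Based Linear Program for Choice Network Revenue Management with Overlapping Segments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The choice deterministic linear program ($CDLP$) has a compact sales-based form for multinomial-logit segments with disjoint consideration sets, and is NP-hard in general when the sets overlap. We identify the kind of overlap that is responsible. Two segments *cross* if they share a product and, with everything on offer, each buys some product with a higher probability than the other does. For $L$ segments and $J$ products we give an exact linear program of size $O(2^kLJ^2)$ per period, where $k$ is the number of products shared by crossing pairs. Without crossing, one family of cuts in the original sales variables suffices, however many segments overlap. Conversely, every system with a crossing pair has positive arrival rates under which splitting one product into $n$ variants can force size $2^{\Omega(n/\log n)}$ on any exact linear program and, for rational weights, makes $CDLP$ weakly NP-hard. Finally, suppose no segments cross and the arrival mix shifts over time toward the segments that buy more. Then $CDLP$ has an optimal solution that never reopens a product, and static booking limits are asymptotically optimal.

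**Key words.** assortment optimization, mixture of logits, extended formulations, network revenue management

## 1 Introduction and literature review

A firm that sells seats or rooms on a network decides in every period which products to keep open. Its customers belong to different segments, but it cannot tell them apart, so all of them see the same offer set. The usual planning model is the $CDLP$ of Gallego, Iyengar, Phillips, and Dubey [10] and Liu and van Ryzin [14], which has one variable for each offer set.

For multinomial-logit (MNL) segments with disjoint consideration sets, Gallego, Ratliff, and Shebalov [11] replace $CDLP$ by an equivalent sales-based linear program ($SBLP$), with one variable for each segment and product. Under overlap, $SBLP$ is only a relaxation, as it lets each segment see its own offer set. Column generation is then NP-hard (Bront, Méndez-Díaz, and Vulcano [4]), already with two segments (Rusmevichientong, Shmoys, Tong, and Topaloglu [18]).

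Talluri [20] and Meissner, Strauss, and Talluri [16] tighten the relaxation with consistency constraints. Their programs grow exponentially with the consideration sets or their intersections, and they need not reach the $CDLP$ value. Talluri [20, §3.1] poses the problem of tightening $SBLP$ by inequalities in its own $LJ$ variables.

Exact results under overlap are few.

- Strauss and Talluri [19] treat small consideration sets that intersect in a tree-like pattern.
- Rusmevichientong et al. [18] find special cases in which revenue-ordered assortments are optimal.
- Cao, Rusmevichientong, and Topaloglu [6] give an exact program of quadratic size for one MNL segment mixed with independent demand. This is the closest earlier result, and their model is a special case of ours.

Approximation schemes for the assortment problem are known for a fixed number of segments (Désir, Goyal, and Zhang [7]) and for nested consideration sets with common weights (Feldman and Topaloglu [9]). Outside logit mixtures, the Markov chain model has an exact compact program (Feldman and Topaloglu [8]).

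This paper determines which systems of MNL segments stay tractable for all arrival rates and all subdivisions of their products. The answer is a test on pairs of segments: whenever two segments share a product, one must have at least the market share of the other in every product. The contributions are as follows.

(i) We give cuts in the $LJ$ sales variables that make $SBLP$ equal to $CDLP$ when the test holds. For an arbitrary system, they yield an exact program that is exponential only in the number of products shared by pairs that fail the test (Theorem 1).

(ii) We show that *every* system that fails the test becomes intractable, for suitable positive arrival rates, once a single product is split into variants. The lower bound on formulation size is unconditional, and it matches (i) up to a logarithm in the exponent (Theorem 2).

(iii) When the test holds and the higher segments arrive relatively later, we show that one closing time per product attains the time-varying $CDLP$ value (Theorem 3). Static booking limits then lose at most $r_{\max}(J+\sqrt{JT}/2)$ over $T$ periods, where $r_{\max}$ is the highest fare.

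(iv) For customers who differ only in price sensitivity, we reduce the test to one inequality (§5).

### 1.1 Notation

There are $J$ products, and $J$ also denotes their set. The fares are $r_j\ge0$, the resource-product incidence matrix is $A$, and the capacity vector is $c$. Periods are indexed by $t=1,\dots,T$. For a vector $v$ we write $v(S)=\sum_{j\in S}v_j$, and $S+j$ stands for $S\cup\{j\}$. Vectors are compared componentwise.

### 1.2 Demand model

There are $L$ segments. At most one customer arrives in period $t$, and she is from segment $l$ with probability $\lambda_{lt}>0$. Periods are independent.

Segment $l$ has product weights $v_l=(v_{lj})_{j\in J}\ge0$ and a no-purchase weight $v_{l0}>0$. Its consideration set $C_l=\{j:v_{lj}>0\}$ is nonempty. Let $\mathcal L_j$ be the set of segments that consider product $j$, which we also take to be nonempty.

We normalize so that $v_{l0}+v_l(J)=1$. Thus $v_{lj}$ is the *share* of product $j$ in segment $l$ when all products are offered. Segments with the same shares are merged. A customer offered $S$ buys $j\in S$ with probability

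$$P_{lj}(S)=\frac{v_{lj}}{D_l(S)},\qquad D_l(S)=v_{l0}+v_l(S)=1-v_l(J\setminus S).\tag{1}$$

Set $P_{lj}(S)=0$ for $j\notin S$, and $R_l(S)=r\cdot P_l(S)$. For an arrival vector $\lambda>0$, let

$$P^\lambda(S)=\sum_l\lambda_lP_l(S),\qquad R^\lambda(S)=r\cdot P^\lambda(S).$$

The support of $P^\lambda(S)$ is exactly $S$.

#### 1.2.1 Ordered and crossing segments

Segments $l$ and $m$ are *ordered* if $v_l\le v_m$ or $v_m\le v_l$. They *cross* if $C_l\cap C_m\ne\emptyset$ and they are not ordered. Define

$$K=\bigcup_{l,m\text{ cross}}(C_l\cap C_m),\qquad k=|K|.$$

Number the segments so that $v_{10}\ge\dots\ge v_{L0}$. An ordered pair $l<m$ then has $v_l\le v_m$. By (1), for every $S$ and all fares $r\ge0$,

$$D_l(S)\ge D_m(S),\qquad P_l(S)\le P_m(S),\qquad R_l(S)\le R_m(S).\tag{2}$$

If $j\notin K$, then (2) holds for all $l<m$ in $\mathcal L_j$.

Disjoint segments have $k=0$, and so do segments that differ only in the attraction of not buying. Independent demand for product $j$ is a segment with $C_l=\{j\}$. Only $\lambda_{lt}v_{lj}$ enters $CDLP$ for such a segment, so its share can be taken small enough that it crosses no other. (Theorems 1–3 do not need the $\lambda_{lt}$ to be probabilities.) In general, ordered segments need not have proportional weights or the same consideration set.

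### 1.3 Dynamic program and $CDLP$

Let $V^{DP}$ be the optimal expected revenue over all policies that respect the capacities. Define the *sales polytope* $\mathcal P(\lambda)=\operatorname{conv}\{P^\lambda(S):S\subseteq J\}$. With $\lambda_t=(\lambda_{lt})_l$,

$$(CDLP)\qquad V^{CDLP}=\max\Big\{r\cdot y:\ Ay\le c,\ \ y=\sum_{t=1}^Ty_t,\ \ y_t\in\mathcal P(\lambda_t)\Big\}.$$

It is standard that $V^{DP}\le V^{CDLP}$ ([10, 14]).

An *exact formulation* is a linear system, possibly with additional variables, whose projection on the sales variables is $\mathcal P(\lambda)$. Nothing weaker gives the $CDLP$ value on all networks. Indeed, with $T=1$, one resource per product and positive fares, the value equals $r\cdot c$ precisely when $c\in\mathcal P(\lambda)$.

## 2 An exact sales-based formulation

### 2.1 Valid inequalities

Let $x_{lj}$ represent the probability that a segment-$l$ customer buys $j$, and put $x_{l0}=1-\sum_jx_{lj}$. For $U\subseteq J$ and $j\in U\cap C_l$, define the linear function

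$$e_l(j,U)=\frac{x_{lj}}{P_{lj}(U)}+\sum_{i\notin U}x_{li}.\tag{3}$$

Here and below, sums run over products only. We have $e_l(j,\{j\})=1+v_{l0}x_{lj}/v_{lj}-x_{l0}$. So the constraint $x_{lj}/v_{lj}\le x_{l0}/v_{l0}$ of $SBLP$ reads $e_l(j,\{j\})\le1$. Our cuts compare the functions (3) across segments.

For $F\subseteq K$, let $\mathcal X_F$ consist of all $x\ge0$ that have $x_{lj}=0$ whenever $j\notin C_l$ or $j\in K\setminus F$, and that satisfy

$$e_l(j,\{j\})\le1\qquad\text{for } j\in C_l,\text{ with equality if }j\in F,\tag{4}$$

$$e_l(j,U)\le e_m(j,U)\qquad\text{for } j\notin K,\ \ l<m\text{ in }\mathcal L_j,\ \ U\ni j.\tag{5}$$

**Lemma 1.** *If $S\cap K=F$, then $(P_l(S))_l\in\mathcal X_F$.*

Proof

At $x_l=P_l(S)$, formula (3) gives

$$e_l(j,U)=\begin{cases}1+v_l(U\setminus S)/D_l(S)&\text{if }j\in S,\\ v_l(S\setminus U)/D_l(S)&\text{if }j\notin S.\end{cases}$$

Taking $U=\{j\}$ gives (4). If $v_l\le v_m$, replacing $l$ by $m$ weakly raises the numerators and weakly lowers the denominator. This gives (5).

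□

**Theorem 1.** *For every system of MNL segments and every $\lambda>0$,*

$$\mathcal P(\lambda)=\operatorname{conv}\bigcup_{F\subseteq K}\Big\{\sum_l\lambda_lx_l:\ x\in\mathcal X_F\Big\}.\tag{6}$$

*Consequently $\mathcal P(\lambda)$ has an exact formulation with $O(2^kLJ^2)$ variables and constraints. If no two segments cross, then $SBLP$ with the cuts (5), written for each period, has value $V^{CDLP}$ on every network.*

The theorem concerns total sales. The individual vectors $x_l$ of a point in $\mathcal X_F$ need not come from a common distribution over offer sets.

### 2.2 Complexity

We first check the size. Put $f_{lji}=x_{li}-v_{li}x_{lj}/v_{lj}$. By (1),

$$e_l(j,U)=\frac{x_{lj}}{v_{lj}}+\sum_{i\notin U}f_{lji}.$$

For fixed $j,l,m$, the cuts (5) therefore hold for all $U\ni j$ if and only if

$$\sum_{i\ne j}\max\{0,\ f_{lji}-f_{mji}\}\le\frac{x_{mj}}{v_{mj}}-\frac{x_{lj}}{v_{lj}}.\tag{7}$$

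A most violated cut can thus be read off from $J-1$ signs. Alternatively, (7) becomes linear with $J-1$ auxiliary variables. Only consecutive members of $\mathcal L_j$ have to be compared, so $\mathcal X_F$ has a description of size $O(LJ^2)$.

For the convex hull in (6) we use the construction of Balas [1]. Take one copy $x^F$ of the variables for each $F$, and replace the right-hand side of (4) by a variable $\omega_F\ge0$. Require $\sum_F\omega_F=1$. If $\omega_F=0$, then (4) forces $x^F=0$. The sales vector is $\sum_F\sum_l\lambda_lx^F_l$.

### 2.3 Chains and neutral fares

The next lemma is a known peeling argument. See Topaloglu [21] for MNL, and Goyal, Iyengar, and Udwani [13] for general substitutable demand.

**Lemma 2.** *(a) For each nonempty subset $S$ of a finite set $N$, let $p(S)\in\mathbb R^N_+$ have support $S$. Then every $y\in\mathbb R^N_+$ has a unique representation $\sum_Sw_Sp(S)$ with positive weights on a chain of nonempty sets.*

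*(b) If $0\le y\le\bar y$ and $\bar y\in\mathcal P(\lambda)$, then $y\in\mathcal P(\lambda)$.*

Proof

(a) The vector $y=0$ corresponds to the empty chain. Otherwise the largest set of the chain must be the support $S$ of $y$. Some element of $S$ lies in no smaller set of the chain, so the weight of $S$ must be $\min_{j\in S}y_j/p_j(S)$. Subtracting this multiple of $p(S)$ leaves a nonnegative vector with smaller support. Induction gives existence and uniqueness.

(b) Write $\bar y$ as a convex combination of vectors $P^\lambda(S)$. In each of them, scale coordinate $j$ by $y_j/\bar y_j$ whenever $\bar y_j>0$. This reduces the claim to the case $\bar y=P^\lambda(S)$, and we may assume $y\ne0$.

Decompose $y$ as in (a), and take $j$ in the smallest set of the chain. Every set $S'$ of the chain has $j\in S'\subseteq S$, so $P^\lambda_j(S')\ge P^\lambda_j(S)\ge y_j$. The weights therefore sum to at most one. The remaining weight goes to the empty set.

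□

For $j\notin U$, formula (1) gives

$$R_l(U+j)-R_l(U)=P_{lj}(U+j)\,\big(r_j-R_l(U)\big).\tag{8}$$

We call the fare $r_j$ *neutral after $U$* if $R^\lambda(U+j)=R^\lambda(U)$. By (8), the neutral fare is

$$r_j=\frac{\sum_l\lambda_lP_{lj}(U+j)R_l(U)}{\sum_l\lambda_lP_{lj}(U+j)}.\tag{9}$$

It is a linear function of the fares in $U$, with nonnegative coefficients. Sequences of neutral fares will play the part that greedy vectors play for extended polymatroids (Bertsimas and Niño-Mora [3]).

**Lemma 3.** *Let $j\notin K\cup U$, let $r\ge0$, and let $r_j$ be neutral after $U$. If $\phi_l$ is nondecreasing in $l\in\mathcal L_j$, then*

$$\sum_{l\in\mathcal L_j}\lambda_l\big(R_l(U+j)-R_l(U)\big)\phi_l\le0.$$

Proof

Write $d_l$ for the difference in (8). By (2), $R_l(U)$ is nondecreasing on $\mathcal L_j$. Hence there is an $m\in\mathcal L_j$ with $d_l\ge0$ for $l<m$ and $d_l\le0$ for $l>m$. Neutrality says that $\sum_l\lambda_ld_l=0$. The sum in the lemma therefore equals $\sum_l\lambda_ld_l(\phi_l-\phi_m)$, which has no positive term.

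□

### 2.4 Relationship with $CDLP$

Fix $F\subseteq K$ and $x\in\mathcal X_F$. Let $y=\sum_l\lambda_lx_l$ and $s_l=\sum_{j\notin K}x_{lj}$. The equalities in (4) give $x_{li}=v_{li}x_{l0}/v_{l0}$ for $i\in F$. Hence

$$1-s_l=\frac{D_l(F)\,x_{l0}}{v_{l0}},\qquad x_{li}=(1-s_l)P_{li}(F)\quad(i\in F).\tag{10}$$

If $K=J$, this says that $y=P^\lambda(F)$. Assume from now on that $n=J-k\ge1$.

**Lemma 4.** *Number the products outside $K$ as $1,\dots,n$ in any order. Let $U_0=F$ and $U_j=F\cup\{1,\dots,j\}$. Let $r\ge0$, with $r_j$ neutral after $U_{j-1}$ for $j=2,\dots,n$. Suppose that either*

*(a) $r_1$ is neutral after $F$, or*

*(b) $r$ vanishes on $F$.*

*Then $r\cdot y\le R^\lambda(U_1)$.*

Proof

Put $d_{lj}=R_l(U_j)-R_l(U_{j-1})$. Both $d_{lj}$ and $x_{lj}$ vanish for $j\notin C_l$. Using (3) and (8), and then telescoping,

$$\begin{aligned}\sum_{j\in C_l\setminus K}d_{lj}\,e_l(j,U_j)&=\sum_{j=1}^nx_{lj}\big(r_j-R_l(U_{j-1})\big)+\sum_{i=1}^nx_{li}\sum_{j<i}d_{lj}\\&=\sum_{j=1}^nr_jx_{lj}-s_lR_l(F).\end{aligned}$$

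By (10), the products in $F$ contribute $(1-s_l)R_l(F)$ to $r\cdot x_l$. So the last line equals $r\cdot x_l-R_l(F)$. Summing over the segments,

$$r\cdot y=R^\lambda(F)+\sum_{j=1}^n\ \sum_{l\in\mathcal L_j}\lambda_ld_{lj}\,e_l(j,U_j).\tag{11}$$

The cuts (5) make $e_l(j,U_j)$ nondecreasing in $l$. By Lemma 3, the inner sum in (11) is nonpositive for every $j$ whose fare is neutral. In case (a), this gives $r\cdot y\le R^\lambda(F)=R^\lambda(U_1)$.

In case (b), we have $R^\lambda(F)=0$ and $d_{l1}=R_l(U_1)\ge0$. By (4) and (10),

$$e_l(1,U_1)=\frac{D_l(F)\,x_{l1}}{v_{l1}}+s_l\le\frac{D_l(F)\,x_{l0}}{v_{l0}}+s_l=1.$$

So the term $j=1$ of (11) is at most $R^\lambda(U_1)$, and the other terms are nonpositive.

□

Proof of Theorem 1

Lemma 1 gives the inclusion "$\subseteq$" in (6). For the reverse inclusion, we show that $y\in\mathcal P(\lambda)$.

Apply Lemma 2(a) on $N=J\setminus K$, taking $p(S)$ to be the restriction of $P^\lambda(F\cup S)$ to $N$. Extend the resulting chain to a maximal one. This gives a numbering of $N$ and weights $w_1,\dots,w_n\ge0$ such that

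$$y\quad\text{and}\quad\sum_{j=1}^nw_jP^\lambda(U_j)\quad\text{agree outside }K.$$

First take fares that vanish on $K$, with $r_1=1$ and $r_2,\dots,r_n$ neutral. Then $r\cdot y=R^\lambda(U_1)\sum_jw_j$ and $R^\lambda(U_1)>0$. Lemma 4(b) gives $\sum_jw_j\le1$. Put $w_0=1-\sum_{j\ge1}w_j$ and

$$\bar y=\sum_{j=0}^nw_jP^\lambda(U_j)\in\mathcal P(\lambda).$$

Next fix $i\in F$. Give $i$ the fare 1, give the rest of $K$ the fare 0, and let all of $r_1,\dots,r_n$ be neutral. Lemma 4(a) gives $r\cdot y\le R^\lambda(F)=r\cdot\bar y$. As $y$ and $\bar y$ agree outside $K$, we get $y_i\le\bar y_i$.

Both vectors vanish on $K\setminus F$. Thus $0\le y\le\bar y$, and Lemma 2(b) finishes the proof of (6). The size bound was shown in §2.2.

□

The peeling in Lemma 2 also recovers the offer sets from a solution of the linear program.

## 3 Crossing segments

A hardness statement needs instances that grow. To *split* product $j$, choose fractions $\alpha_1,\dots,\alpha_n>0$ that sum to one. Replace $j$ by $n$ variants, where variant $i$ has weight $\alpha_iv_{lj}$ in every segment $l$. One may think of a fare product sold on several departures. Splitting does not change which pairs of segments are ordered and which cross.

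**Theorem 2.** *Suppose that two segments cross. There are a product $j^*\in K$ and an arrival vector $\lambda>0$ such that the systems obtained by splitting $j^*$ have the following properties.*

*(i) For infinitely many $n$, some split into $n$ variants requires $2^{\Omega(n/\log n)}$ inequalities in every exact formulation.*

*(ii) If the weights are rational, then so is $\lambda$, and maximizing $R^\lambda(S)$ is weakly NP-hard. Computing $V^{CDLP}$ is also weakly NP-hard, already for $T=1$, one resource per product, rational capacities and any prescribed positive rational fares.*

*(iii) For a split into two variants and $T=1$, there is a network on which no optimal solution of $CDLP$ uses a chain of offer sets.*

*If $L=2$, any $\lambda>0$ will do (any rational one, in (ii)).*

The split system has $k+n-1$ products shared by crossing pairs. So (i) matches Theorem 1 up to the logarithm. The reduction from Partition follows the idea of Rusmevichientong et al. [18], who construct particular weights for it. The point here is that every crossing pair supports such a reduction, whatever other segments are present.

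Relabel the crossing segments as 1 and 2. Their purchase odds are $a_j=v_{1j}/v_{10}$ and $b_j=v_{2j}/v_{20}$.

**Lemma 5.** *After exchanging the two segments if necessary, there are $j^*\in C_1\cap C_2$ and $H\subseteq J\setminus\{j^*\}$ such that*

$$a(H)<b(H),\qquad\frac{1+a(H)}{a_{j^*}}<\frac{1+b(H)}{b_{j^*}}.\tag{12}$$

Proof

Suppose first that neither $a\le b$ nor $b\le a$. Take any common product $j^*$, and exchange the segments so that $a_{j^*}\ge b_{j^*}$. Choose $i$ with $a_i<b_i$. Then $H=\{i\}$ satisfies (12).

Otherwise, exchange the segments so that $a\le b$. They are not ordered, so some $j^*$ has $v_{1j^*}>v_{2j^*}$. It is a common product because $0<a_{j^*}\le b_{j^*}$. Take $H=J\setminus\{j^*\}$. The second inequality in (12) is then $1/v_{1j^*}-1<1/v_{2j^*}-1$. The first follows from the second and $a_{j^*}\le b_{j^*}$.

□

Proof of Theorem 2

*Step 1: a revenue function with an interior maximum.* Choose a rational $h>0$ with $h\,a(H)<1<h\,b(H)$. Define auxiliary fares $g$ equal to $1+h$ on $H$, to 1 on the variants, and to 0 elsewhere.

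For a set $W$ of variants, $g\cdot P^\lambda(H\cup W)$ depends only on $\mu=\alpha(W)$. It equals

$$f(\mu)=\text{const}+\sum_{l\in\mathcal L_{j^*}}\frac{\lambda_l\gamma_l}{\delta_l+\mu},\qquad\gamma_l=\frac{h\,v_l(H)-v_{l0}}{v_{lj^*}},\qquad\delta_l=\frac{D_l(H)}{v_{lj^*}}.$$

We have $\gamma_1<0<\gamma_2$, and (12) gives $\delta_1<\delta_2$. Moreover,

$$(\delta_2+\mu)^2f'(\mu)=G(\mu)-\lambda_2\gamma_2,\qquad G(\mu)=-\sum_{l\in\mathcal L_{j^*},\,l\ne2}\lambda_l\gamma_l\Big(\frac{\delta_2+\mu}{\delta_l+\mu}\Big)^2.$$

The term $l=1$ of $G$ is positive and has a negative derivative throughout $[0,1]$. Set $\lambda_1=1$. Choose the $\lambda_l$ with $l>2$ positive, rational and so small that $G$ has the same two properties. Then set $\lambda_2=G(1/2)/\gamma_2$, and rescale $\lambda$ to sum to one. Now $f$ has its unique maximum on $[0,1]$ at $\mu=1/2$. None of these choices depends on the split.

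If $L=2$, we can fix $\lambda$ and adjust $h$ instead. The ratio $\gamma_2/|\gamma_1|$ takes every positive value as $h$ runs through its admissible real interval. The equation $f'(1/2)=0$ is linear in $h$, so its solution is rational for rational data.

*Step 2: a face of the sales polytope.* Deleting a product with $g_j=0$ from an offer set cannot lower its revenue under $g$. By (8), adding a missing product of $H$ strictly raises it. So $g\cdot y\le f(1/2)$ on $\mathcal P(\lambda)$.

Let $\Phi$ be the face, possibly empty, on which equality holds and the products with $g_j=0$ have no sales. Then

$$\Phi=\operatorname{conv}\{P^\lambda(H\cup W):\alpha(W)=1/2\}.$$

These offer sets all have the denominators $D_l(H)+v_{lj^*}/2$. So each $j\in H$ has constant sales $\bar y_j$, and variant $i\in W$ has sales $\eta\alpha_i$. The constants $\bar y_j$ and $\eta>0$ do not depend on the split, and $f(1/2)=(1+h)\bar y(H)+\eta/2$. In particular, $\Phi$ is affinely isomorphic to the convex hull of the incidence vectors of the sets $W$ with $\alpha(W)=1/2$.

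*Step 3: parts (ii) and (iii).* Take $\alpha$ proportional to the numbers in an instance of Partition. The best revenue under $g$ equals $f(1/2)$ if and only if the instance is solvable.

Now give each product its own resource. Let the capacity be $\bar y_j$ for $j\in H$, $\eta\alpha_i/2$ for variant $i$, and 0 elsewhere. Then $g\cdot c=f(1/2)$. If $c\in\mathcal P(\lambda)$, it lies in $\Phi$, so the instance is solvable. Conversely, a solution $W$ and its complement give two points of $\Phi$ whose average is $c$. For any positive fares, therefore, $V^{CDLP}=r\cdot c$ if and only if the instance is solvable. This proves (ii).

With two equal variants, the only way to sell $c$ is to offer $H$ with each variant alone for half of the time. These two sets are not nested, which proves (iii).

*Step 4: part (i).* The extension complexity of a polytope is the least number of inequalities in a linear system that projects onto it. It does not increase on passing to a face or to an affine image. Göös, Jain, and Watson [12] construct an infinite family of bounded-degree graphs, on $m$ nodes, whose independent-set polytopes have extension complexity $2^{\Omega(m/\log m)}$. We encode such a graph in the usual way (compare Pokutta and Van Vyve [17]).

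Use 0-1 variables and the equations $\xi_u+\zeta_u=1$ for each node $u$ and $\xi_u+\xi_{u'}+\zeta_{uu'}=1$ for each edge $uu'$. The solutions project onto the independent sets. Multiply the $i$th equation by $4^i$ and add. Each left-hand side lies in $\{0,1,2,3\}$, so the single equation that results has the same 0-1 solutions. It has $O(m)$ positive integer coefficients. Let $\Sigma$ be their sum and $B\le\Sigma$ the right-hand side.

Take $\alpha$ proportional to these coefficients together with two more numbers, $2\Sigma-B$ and $\Sigma+B$. Half of the total is $2\Sigma$. A set that contains the first extra number has this sum exactly when it omits the second and its other members solve the equation. So a face of $\Phi$ projects onto the independent-set polytope, and $n=O(m)$.

□

## 4 Closing schedules and booking limits

In this section no two segments cross, except in Corollary 1. A *closing schedule* assigns each product a time $\tau_j\in[0,T]$ and offers $\{j:\tau_j>s\}$ at time $s$. Its sales vector is

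$$\int_0^TP^{\lambda_{\lceil s\rceil}}\big(\{j:\tau_j>s\}\big)\,ds.$$

Barbier, Anjos, Cirinei, and Savard [2] optimize over such schedules, by mixed-integer programming, for ranking-based demand. We show that the restriction costs nothing when the higher segments book late.

**Theorem 3.** *Suppose that no two segments cross, and that $\lambda_{mt}/\lambda_{lt}$ is nondecreasing in $t$ for all overlapping segments $l<m$. Then every $y\in\sum_t\mathcal P(\lambda_t)$ is the sales vector of a closing schedule. In particular, a closing schedule attains $V^{CDLP}$ on every network.*

### 4.1 Optimal offer sets

Fix $\lambda>0$ and an ordering $\pi$ of a nonempty set $U\subseteq J$. Define fares $\rho^\pi\ge0$ on $U$ as follows. The first product gets the fare at which it earns 1 when offered alone. Each later product gets its neutral fare after its predecessors. Extend $\pi$ to all of $J$, and apply Lemmas 1 and 4(b) with $F=\emptyset$. This gives

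$$\rho^\pi\cdot P^\lambda(S)\le1\quad\text{for all }S\subseteq U,\quad\text{with equality for nonempty prefixes of }\pi.\tag{13}$$

**Lemma 6.** *Let $S\ne\emptyset$ maximize $R^\lambda$ among the subsets of $U$. Then there is a nonnegative combination $\tilde r$ of vectors $\rho^\pi$, over orderings of $U$ with prefix $S$, such that $r\le\tilde r$ on $U$ and $r=\tilde r$ on $S$.*

Proof

Let $\Gamma_\pi\subseteq\mathbb R^U_+$ be the closed cone generated by the sales vectors of the prefixes of $\pi$. By Lemma 2(a), these finitely many cones cover $\mathbb R^U_+$. By uniqueness in that lemma, $\Gamma_\pi$ contains $P^\lambda(S)$ only if $S$ is a prefix of $\pi$. So every $y\ge0$ close enough to $P^\lambda(S)$ lies in a cone whose ordering has prefix $S$. If $y\in\Gamma_\pi$ and $\rho^\pi\cdot y\le1$, then its chain weights sum to at most one, and hence $r\cdot y\le R^\lambda(S)$.

It follows that $P^\lambda(S)$ maximizes $r\cdot y$ locally, and thus globally, over the polyhedron

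$$\{y\in\mathbb R^U_+:\ \rho^\pi\cdot y\le1\text{ for all }\pi\text{ with prefix }S\}.$$

Linear programming duality gives $\tilde r\ge r$. Complementary slackness gives equality on $S$.

□

Call a nonempty set $U$ *self-optimal* for $\lambda$ if no subset of $U$ has a larger value of $R^\lambda$.

**Lemma 7.** *Assume the hypotheses of Theorem 3. Let $r\ge0$ and $t\le t'$.*

*(a) If $U$ is self-optimal for $\lambda_t$ and $r_j$ is neutral after $U$ for $\lambda_t$, then $U+j$ is self-optimal for $\lambda_t$.*

*(b) The neutral fare of $j$ after $U$ is at least as high for $\lambda_{t'}$ as for $\lambda_t$.*

*(c) If $U$ is self-optimal for $\lambda_{t'}$, then it is self-optimal for $\lambda_t$.*

Proof

(a) Lemma 6 with $S=U$ writes $r$ on $U$ as a nonnegative combination of vectors $\rho^\pi$. Since (9) is linear, $r$ on $U+j$ is the same combination of the vectors obtained by appending $j$ to each $\pi$. Now use (13).

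(b) Give $j$ its neutral fare for $\lambda_t$. The ratio $\phi_l=\lambda_{lt'}/\lambda_{lt}$ is nondecreasing on $\mathcal L_j$. By Lemma 3, adding $j$ at this fare does not raise the revenue in period $t'$. So the neutral fare in that period is no lower.

(c) Let $S\ne\emptyset$ be a best subset of $U$ for $\lambda_t$, and take $\tilde r$ from Lemma 6. In each $\rho^\pi$ that occurs, the products of $U\setminus S$ have neutral fares for $\lambda_t$. By (b), adding them one at a time does not raise the revenue in period $t'$. Hence

$$\tilde r\cdot P^{\lambda_{t'}}(U)\le\tilde r\cdot P^{\lambda_{t'}}(S)=r\cdot P^{\lambda_{t'}}(S)\le r\cdot P^{\lambda_{t'}}(U).$$

As $\tilde r\ge r$ and $P^{\lambda_{t'}}(U)$ is positive on $U$, we get $\tilde r=r$ on $U$. By (13), $U$ is self-optimal for $\lambda_t$.

□

### 4.2 Optimality of closing schedules

Proof of Theorem 3

Let $y=\sum_ty_t$ with $y_t\in\mathcal P(\lambda_t)$, and assume $y\ne0$. Put $\lambda_t=\lambda_T$ for $t>T$. Keep each product $j$ open until its cumulative expected sales reach $y_j$, and call that time $\tau_j$. These times are finite, and we must show that none exceeds $T$.

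Number the support of $y$ so that $\tau_1\ge\dots\ge\tau_n>0$. Put $[j]=\{1,\dots,j\}$, $t_j=\lceil\tau_j\rceil$ and $t_{n+1}=1$. Define auxiliary fares by $r_1=1$ and, for $j\ge2$, by making $r_j$ neutral after $[j-1]$ for $\lambda_{t_j}$. We claim that

$$[j]\text{ maximizes }R^{\lambda_t}\text{ among the subsets of }[n]\quad\text{whenever }t_{j+1}\le t\le t_j.\tag{14}$$

First we show that $[j]$ is self-optimal for every $\lambda_t$ with $t\le t_j$. This is clear for $j=1$. If it holds for $j-1$, then $[j-1]$ is self-optimal in period $t_j\le t_{j-1}$. Lemma 7(a) makes $[j]$ self-optimal in that period, and Lemma 7(c) extends this to all earlier periods.

Now fix $t$ as in (14). Replace $r_{j+1},\dots,r_n$ in turn by their neutral fares for $\lambda_t$. By Lemma 7(a), $[n]$ is self-optimal under the new fares. The set $[j]$ earns as much as $[n]$, so it is optimal too.

For $i>j$ we have $t\ge t_i$. By induction on $i$, Lemma 7(b) and the monotonicity of (9) show that each new fare is at least the old one. Restoring the old fares leaves the revenue of $[j]$ unchanged and raises the revenue of no set. This proves (14).

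Let $R_t^*>0$ be the maximum in (14). Until time $\tau_1$, the schedule always offers a set that attains it. Also, each $y_t$ is a convex combination of sales vectors of subsets of $[n]$. Therefore

$$\int_0^{\tau_1}R^*_{\lceil s\rceil}\,ds=r\cdot y=\sum_{t=1}^Tr\cdot y_t\le\int_0^TR^*_{\lceil s\rceil}\,ds,$$

and so $\tau_1\le T$.

□

The condition on arrivals cannot be dropped. Take two products, both considered by two ordered segments, and let $\lambda_{2t}/\lambda_{1t}$ fall from period 1 to period 2. With $r_1=1$, the neutral fare of product 2 then falls strictly, because $R_1(\{1\})<R_2(\{1\})$. Let $r_2$ lie strictly between its two values. Every optimal set omits product 2 in the first period, by (13), and contains it in the second.

Theorems 1–3 together give the classification.

**Corollary 1.** *For a fixed system of MNL segments, the following are equivalent.*

*(a) No two segments cross.*

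*(b) For every $\lambda>0$, the systems obtained by splitting products have exact formulations of size polynomial in their number of products.*

*(c) For all time-constant arrival rates, all splits and all networks, a closing schedule attains $V^{CDLP}$.*

*If the weights are rational and $P\ne NP$, these are also equivalent to polynomial-time solvability of $CDLP$ over all rational splits, arrival rates and networks.*

### 4.3 Booking limits and the dynamic program

A closing schedule can be implemented without consulting the clock. Related guarantees are due to Cao, Kleywegt, and Wang [5] for booking limits under a spiked MNL model, and to Zhang, Ma, and Topaloglu [22] for stocking decisions.

**Corollary 2.** *Under the hypotheses of Theorem 3, let $y$ be optimal for $CDLP$. The policy that offers each product $j$ until $\lfloor y_j\rfloor$ units are sold is feasible. Its expected revenue is at least*

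$$V^{CDLP}-r_{\max}\Big(J+\tfrac12\sqrt{JT}\Big).$$

Proof

Put $b_j=\lfloor y_j\rfloor$. The policy is feasible because $Ab\le Ay\le c$. Represent each MNL customer by a random ranking of the products and the no-purchase option. On a fixed sample path, let $\ell(b)$ be the total number of unsold units under the limits $b$.

Raising one limit by one raises $\ell$ by 0 or 1, by a standard sample-path argument (compare Mahajan and van Ryzin [15]). Indeed, the two vectors of remaining units always differ by zero or by a unit vector. A customer who chooses differently in the two systems takes the extra unit in the larger one. The difference then moves to her choice in the smaller one, or disappears if she buys nothing there.

Take the closing schedule for $y$ from Theorem 3. In period $t$, offer the set that it prescribes at an independent uniform time in $(t-1,t)$, ignoring capacities. Let $N_j$ be the resulting sales of $j$. This is a sum of independent Bernoulli variables, with mean $y_j$ and variance at most $y_j$.

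On the same sample path, the booking limits $N$ produce exactly the same purchases. To see this, argue by induction on the period. A product with units left is bought now or later under the schedule, so the schedule still offers it. The available set is thus contained in the scheduled set, and it contains any product bought from that set in the current period. So the customer's choice is unchanged.

Hence $\ell(N)=0$, and $\ell(b)\le\ell(\max\{b,N\})\le\sum_j(y_j-N_j)^+$. Since $\sum_jy_j\le T$,

$$E\,\ell(b)\le\tfrac12\sum_jE|N_j-y_j|\le\tfrac12\sum_j\sqrt{y_j}\le\tfrac12\sqrt{JT}.$$

The revenue is at least $r\cdot b-r_{\max}\ell(b)$, and $r\cdot b\ge V^{CDLP}-r_{\max}J$.

□

## 5 Segments that differ in price sensitivity

Suppose that a customer with sensitivity $\beta$ has mean utility $u_j-\beta r_j$ for product $j$, where $r_j>0$, and mean utility 0 for not buying. When everything is offered, her shares and expected spending are

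$$v_j(\beta)=\frac{e^{u_j-\beta r_j}}{1+\sum_ie^{u_i-\beta r_i}},\qquad M(\beta)=\sum_jr_jv_j(\beta).$$

**Proposition 1.** *No two segments with sensitivities in $[\beta_0,\infty)$ cross if and only if $M(\beta_0)\le\min_jr_j$.*

Proof

Differentiation gives $(\ln v_j)'=M-r_j$. Also $M'=M^2-\sum_jr_j^2v_j\le0$, this being minus the variance of spending. If $M(\beta_0)\le\min_jr_j$, then every share is nonincreasing on $[\beta_0,\infty)$, so all the segments are ordered.

Otherwise the share of a cheapest product has a positive derivative at $\beta_0$. The share of a dearest product has a negative one, since $M<r_{\max}$. So the segments $\beta_0$ and $\beta_0+\varepsilon$ cross for small $\varepsilon>0$.

□

For example, let fares range from 200 to 1,000. Suppose the least sensitive customers buy with probability at most 20% when everything is offered. Then $SBLP$ with the cuts (5) is exact on every network, for any number of sensitivity levels and any utilities $u_j$ consistent with that bound. If the less sensitive customers also book later, in the sense of Theorem 3, then Corollary 2 applies.

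When the inequality fails, Theorem 2 applies to two nearby sensitivities. Splitting stays within this model, since it only replaces $u_j$ by $u_j+\ln\alpha_i$.

## 6 Conclusions and further research

For MNL segments, the obstacle to solving $CDLP$ is crossing. Any number of ordered segments can overlap on any number of products, and one family of cuts in the sales variables still makes $SBLP$ exact. A single crossing pair, under suitable arrival rates, already leads to NP-hardness and to superpolynomial formulations once a product is subdivided.

Segments with opposed tastes do cross, as happens in the test networks of [20]. For them, Theorem 1 is useful only when $k$ is small. Good approximate cuts in the $LJ$ variables for crossing pairs remain to be found. With three or more segments, Theorem 2 chooses the arrival rates, so a crossing system may still be tractable at other rates. We have not tested the formulation numerically.

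## References

[1] Balas, E. 1998. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics* **89** 3–44.

[2] Barbier, T., M. F. Anjos, F. Cirinei, G. Savard. 2020. Product-closing approximation for ranking-based choice network revenue management. *European Journal of Operational Research* **286** 1002–1017.

[3] Bertsimas, D., J. Niño-Mora. 1996. Conservation laws, extended polymatroids and multiarmed bandit problems; a polyhedral approach to indexable systems. *Mathematics of Operations Research* **21** 257–306.

[4] Bront, J. J. M., I. Méndez-Díaz, G. Vulcano. 2009. A column generation algorithm for choice-based network revenue management. *Operations Research* **57** 769–784.

[5] Cao, Y., A. J. Kleywegt, H. Wang. 2022. Network revenue management under a spiked multinomial logit choice model. *Operations Research* **70** 2237–2253.

[6] Cao, Y., P. Rusmevichientong, H. Topaloglu. 2023. Revenue management under a mixture of independent demand and multinomial logit models. *Operations Research* **71** 603–625.

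[7] Désir, A., V. Goyal, J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research* **70** 893–904.

[8] Feldman, J., H. Topaloglu. 2017. Revenue management under the Markov chain choice model. *Operations Research* **65** 1322–1342.

[9] Feldman, J., H. Topaloglu. 2018. Capacitated assortment optimization under the multinomial logit model with nested consideration sets. *Operations Research* **66** 380–391.

[10] Gallego, G., G. Iyengar, R. Phillips, A. Dubey. 2004. Managing flexible products on a network. Tech. Rep. TR-2004-01, Columbia University.

[11] Gallego, G., R. Ratliff, S. Shebalov. 2015. A general attraction model and sales-based linear program for network revenue management under customer choice. *Operations Research* **63** 212–232.

[12] Göös, M., R. Jain, T. Watson. 2018. Extension complexity of independent set polytopes. *SIAM Journal on Computing* **47** 241–269.

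[13] Goyal, V., G. Iyengar, R. Udwani. 2020. Asymptotically optimal competitive ratio for online allocation of reusable resources. arXiv:2002.02430.

[14] Liu, Q., G. van Ryzin. 2008. On the choice-based linear programming model for network revenue management. *Manufacturing and Service Operations Management* **10** 288–310.

[15] Mahajan, S., G. van Ryzin. 2001. Stocking retail assortments under dynamic consumer substitution. *Operations Research* **49** 334–351.

[16] Meissner, J., A. K. Strauss, K. T. Talluri. 2013. An enhanced concave program relaxation for choice network revenue management. *Production and Operations Management* **22** 71–87.

[17] Pokutta, S., M. Van Vyve. 2013. A note on the extension complexity of the knapsack polytope. *Operations Research Letters* **41** 347–350.

[18] Rusmevichientong, P., D. Shmoys, C. Tong, H. Topaloglu. 2014. Assortment optimization under the multinomial logit model with random choice parameters. *Production and Operations Management* **23** 2023–2039.

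[19] Strauss, A. K., K. T. Talluri. 2017. Tractable consideration set structures for assortment optimization and network revenue management. *Production and Operations Management* **26** 1359–1368.

[20] Talluri, K. T. 2011. A randomized concave programming method for choice network revenue management. Working Paper 1215, Universitat Pompeu Fabra.

[21] Topaloglu, H. 2013. Joint stocking and product offer decisions under the multinomial logit model. *Production and Operations Management* **22** 1182–1199.

[22] Zhang, J., W. Ma, H. Topaloglu. 2025. Leveraging the degree of dynamic substitution in assortment and inventory planning. *Operations Research* **73**.
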